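# A ROOT n SELECTOR OF THE WHOLE KERNEL FOR PERIODIC NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper extends root n selection from the bandwidth to the entire weight function of a kernel smoother. The design is equally spaced and periodic, and the errors are independent, with a common variance and enough moments. A double-smoothing criterion without tuning constants estimates the mean averaged squared error (MASE) of all symmetric nonnegative kernels simultaneously, with relative error $O_p(n^{-1/2})$. The regression function must have Sobolev smoothness at least $4+d/4$ with respect to a few dominant frequencies, where $d$ is an effective dimension. These frequencies, and hence any seasonal periods dividing $n$, may be unknown. Under a further nondegeneracy condition, the selected kernel lies within $O_p(n^{-1/2})$ of the exactly optimal nonnegative kernel in total variation, and its relative excess MASE is $O_p(n^{-1})$. On a $d$-dimensional lattice neither these rates nor the smoothness threshold can be improved. For univariate kernels with at most $q$ sign changes on each side, and functions whose first $q+1$ harmonics are bounded away from zero, the threshold for simultaneous root n estimation of the MASE is exactly $4q+17/4$.

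*Keywords:* Kernel choice; double-smoothing; root n rate; unknown seasonal period; local polynomial regression

## 1. INTRODUCTION AND MOTIVATION

A kernel smoother is determined by its weights, and its user would like to know the weights with the smallest risk. The usual approach fixes their shape and estimates a bandwidth. For smooth curves this can be done with relative error $n^{-1/2}$; see Jones, Marron and Park [10] for densities and Chiu [3] for regression. Hall and Marron [6] and Fan and Marron [5] gave lower bounds, and Wu and Tsai [19] treated several bandwidths.

One route to such selectors is *double-smoothing* (DS), in which the bias of a smoother is estimated by applying it to a pilot curve (Müller [16]; Härdle, Hall and Marron [7]). Heiler and Feng [8] proposed a data-driven version based on nonnegative kernels. They valued DS because it can be written down for a general linear smoother, such as those used for seasonal time series, and they saw the choice of the pilot as its main obstacle. Their theory, like the other root n theories, concerns a given kernel shape. It leaves open how large a family of smoothers can be tuned at the root n rate.

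Larger families have been studied through oracle inequalities. These cover ordered smoothers (Kneip [12]), collections of limited complexity (Arlot and Bach [1]; Lerasle, Magalhães and Reynaud-Bouret [14]) and, up to logarithmic factors, certain unknown time-invariant filters (Juditsky and Nemirovski [11]; Ostrovskii [17]). Such results need little or no smoothness. However, their remainders are at least of order $1/n$, which is a fraction $n^{-1/5}$ of the risk of a univariate second-order smoother. A root n selector loses only a fraction $n^{-1}$.

We show that, for periodic designs and sufficiently smooth nondegenerate regression functions, this finer accuracy is attainable over *all* symmetric nonnegative kernels. This family has of the order of $n$ free parameters and no restriction on support or shape. Nevertheless, the smoothness required in one dimension is 17/4, the threshold that Bickel and Ritov [2] found for the single number $\int (f'')^2$. The explanation is related to Korovkin's principle [13], by which a positive operator is controlled by its action on a few test functions. The pilot is a truncated Fourier series, as in [3], but the retained frequencies are located by a shortest-path rule.

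Section 2 introduces the criterion and proves its uniform accuracy. Section 3 treats selection of the whole kernel. Section 4 covers kernels with sign changes, including local polynomial smoothers with arbitrary symmetric nonnegative weight functions. Section 5 gives matching lower bounds, and Section 6 closes with some remarks.

## 2. THE DS CRITERION AND ITS UNIFORM ACCURACY

Consider the model
$$Y(x)=m(x)+\varepsilon(x),\qquad x\in G,$$
where $G$ is an abelian group with $n$ elements. The equally spaced design with its ends joined is $G=\mathbb Z_n$, and a periodic lattice is $G=\mathbb Z_N^d$. The characters $\gamma$ of $G$ are called frequencies, and their group is written additively. Put
$$\theta(\gamma)=n^{-1}\sum_x m(x)\overline{\gamma(x)},\qquad p(\gamma)=|\theta(\gamma)|^2.$$
Define $\hat\theta$ from $Y$ in the same way, and let $e=\hat\theta-\theta$.

A *kernel* is a real function $w$ on $G$ with $w(-x)=w(x)$ and $\sum w(x)=1$. The set of nonnegative kernels is $\mathcal P$. With
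$$\psi_w(\gamma)=\sum_x w(x)\{1-\operatorname{Re}\gamma(x)\},$$
the estimator $\hat m_w(x)=\sum_y w(y)Y(x+y)$ has MASE
$$M(w)=n^{-1}\sum_xE\{\hat m_w(x)-m(x)\}^2=\sum_\gamma p(\gamma)\psi_w(\gamma)^2+\sigma^2\|w\|_2^2. \tag{1}$$
Norms of kernels refer to counting measure.

The pilot is built as follows. Let $s_Y^2=n^{-1}\sum\{Y(x)-\bar Y\}^2$, and give each $\gamma\ne0$ the length
$$\ell(\gamma)=\big\lceil (s_Y/|\hat\theta(\gamma)|)^{1/2}\big\rceil .$$
Let $D(\gamma)$ be the minimum of $\sum_i\ell(\gamma_i)$ over all representations $\gamma=\sum_i\gamma_i$, with $D(0)=0$. Thus short combinations of strong frequencies are close to the origin. Put $V(R)=\#\{\gamma:D(\gamma)\le R\}$, and let $\hat R$ be the largest integer such that
$$R^8V(R)\le n. \tag{2}$$
For functions of a known lower smoothness $\beta$ we also consider the rule
$$R^{4\beta}V(R)\le n^2. \tag{3}$$
The pilot set, the pilot curve and the variance estimate are
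$$\hat P=\{\gamma:D(\gamma)\le\hat R\},\qquad \tilde m=\sum_{\gamma\in\hat P}\hat\theta(\gamma)\gamma,\qquad \hat\sigma^2=\frac{\sum_x\{Y(x)-\tilde m(x)\}^2}{n-|\hat P|},$$
with $\hat\sigma=s_Y$ if $|\hat P|=n$. The DS criterion is
$$\hat M(w)=\sum_\gamma\hat p(\gamma)\psi_w(\gamma)^2+\hat\sigma^2\|w\|_2^2,\qquad \hat p=(|\hat\theta|^2-\hat\sigma^2/n)\mathbf 1_{\hat P}. \tag{4}$$
Its first term is the averaged squared change produced by smoothing $\tilde m$ with $w$, less the diagonal term. This corresponds to $\Delta=0$ in [8].

Given frequencies $\alpha_1,\dots,\alpha_J$, let $|\gamma|$ be the least value of $\sum|k_j|$ over integer representations $\gamma=\sum k_j\alpha_j$, and let $|\gamma|=\infty$ if there is none. Fix $J$, $d\ge1$, $L$, $\beta>2+d/4$, and $\kappa\ge4$ with $\kappa>J$. The assumptions are:

- *A1* The errors are independent, with mean 0, variance $\sigma^2>0$ and $E|\varepsilon(x)|^\kappa\le L\sigma^\kappa$.
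- *A2* There are nonzero frequencies $\alpha_1,\dots,\alpha_J$ with $|\theta(\alpha_j)|\ge\sigma/L$ and $\sum_\gamma|\gamma|^{2\beta}p(\gamma)\le L^2\sigma^2$. In particular, $p(\gamma)=0$ if $|\gamma|=\infty$.
- *A3* $\#\{\gamma:|\gamma|\le R\}\le LR^d$ for all $R\ge1$.

Rule (2) uses none of these quantities. Throughout, $O_p$ and $o_p$ are uniform over the groups, functions and error laws satisfying the assumptions. Positive constants $c,C$ depend only on the fixed parameters, and $n$ is taken large. Write
$$\rho_n=n^{-1/2}+n^{-4(\beta-2)/(4\beta+d)}.$$
This is of order $n^{-1/2}$ exactly when $\beta\ge4+d/4$.

**THEOREM 1** *Assume A1–A3.*

*(a) If $\beta\ge4+d/4$ and rule (2) is used, then*
$$\sup_{w\in\mathcal P}\left|\frac{\hat M(w)}{M(w)}-1\right|=O_p(n^{-1/2}).$$

*(b) With rule (3), the supremum is $O_p(\rho_n)$.*

*(c) If $\beta>4+d/4$ and the right side of (2) is replaced by $n/\log n$, then, uniformly in $w\in\mathcal P$,*
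$$\hat M(w)-M(w)=2\sum_\gamma\psi_w^2\operatorname{Re}(\bar\theta e)+\|w\|_2^2\Big\{n^{-1}\sum_x\varepsilon(x)^2-\sigma^2\Big\}+o_p(n^{-1/2})M(w).$$

By (a), minimizing $\hat M$ over any closed subfamily of $\mathcal P$ gives the best MASE in that subfamily up to a factor $1+O_p(n^{-1/2})$. For normal errors, the variance of the leading part in (c) is the Cramér–Rao bound for $M(w)$. One pilot thus attains this bound asymptotically for all nonnegative kernels at once.

By scale equivariance we take $\sigma=1$ in all proofs. Write $\alpha_j(x)=\exp\{it_j(x)\}$ with $t_j(x)\in(-\pi,\pi]$, and put
$$\tau(x)^2=\sum_jt_j(x)^2,\qquad \mu(w)=\sum_xw(x)\tau(x)^2.$$
Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, A2 gives
$$\mu(w)\le C\max_j\psi_w(\alpha_j)\le CM(w)^{1/2},\qquad w\in\mathcal P. \tag{5}$$

For $|\gamma|<\infty$ fix a shortest representation $k(\gamma)\in\mathbb Z^J$, so that $\operatorname{Re}\gamma(x)=\cos\{k(\gamma)\cdot t(x)\}$. Let $K$ run through $1,2,4,\dots$, and put $S_K=\{\gamma:K/2<|\gamma|\le K\}$. For a function $Z$ that vanishes where $|\gamma|=\infty$, define the seminorm
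$$\|Z\|_*=\sum_KK^4\sup_{l\in\mathbb Z^J}\frac{1}{(1+|l|)^2}\Big|\sum_{\gamma\in S_K}Z(\gamma)\exp\Big\{\frac{i\pi\, l\cdot k(\gamma)}{2K}\Big\}\Big|.$$
Clearly $\|Z\|_*\le16\sum|\gamma|^4|Z(\gamma)|$.

**LEMMA 1** *For all $x,y\in G$,*
$$\Big|\sum_\gamma Z(\gamma)\{1-\operatorname{Re}\gamma(x)\}\{1-\operatorname{Re}\gamma(y)\}\Big|\le C\|Z\|_*\,\tau(x)^2\tau(y)^2.$$

*Proof* Take an infinitely differentiable $\chi$ with support in $(-2,2)^J$ that equals 1 on $[-1,1]^J$. For $v\in\mathbb R^J\setminus\{0\}$, expand on $[-2,2]^J$
$$\chi(z)\frac{1-\cos(z\cdot v)}{|v|^2}=\sum_lb_l(v)\exp(i\pi\, l\cdot z/2).$$
We claim that $\sum_l(1+|l|)^2|b_l(v)|\le C$. For $|v|\le1$, every $z$-derivative of the left side is bounded uniformly in $v$, which proves the claim. For $|v|>1$, $|v|^2b_l(v)$ is a fixed linear combination of the values of the Fourier transform of $\chi$ at $\pi l/2$ and $\pi l/2\pm v$. This transform decreases rapidly, so each of the three weighted sums is at most $C|v|^2$. The claim follows.

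We may assume $\tau(x)\tau(y)>0$. For $\gamma\in S_K$,
$$1-\operatorname{Re}\gamma(x)=K^2\tau(x)^2\sum_lb_l(Kt(x))\exp\{i\pi\, l\cdot k(\gamma)/(2K)\}.$$
Multiply by the same expansion for $y$, sum against $Z$ over $S_K$, and use $1+|l+l'|\le(1+|l|)(1+|l'|)$. Summation over $K$ finishes the proof. ∎

The next lemma shows that the pilot finds the unknown frequencies and may be treated as nonrandom.

**LEMMA 2** *Under A1–A3, on an event of probability tending to one, $(\hat R,\hat P)$ belongs to a nonrandom list of at most $C$ pairs $(R,P)$. Each pair satisfies*
$$\{|\gamma|\le R/C\}\subset P\subset\{|\gamma|\le CR\},\qquad |P|=o(n).$$
*Under rule (2), $R^8|P|\le n$ and $R\ge cn^{1/(8+d)}$. Under rule (3), $R^{4\beta}|P|\le n^2$ and $R\ge cn^{2/(4\beta+d)}$.*

*Proof* Symmetrization and the maximal inequality for Rademacher sums give
$$E\max_\gamma|e(\gamma)|\le Cn^{-1}(\log n)^{1/2}E\Big\{\sum\varepsilon(x)^2\Big\}^{1/2}\le C(\log n/n)^{1/2}. \tag{6}$$
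Choose $a$ and $b$ with $\max\{1/8,1/(2\beta)\}<a<b/2<1/4$. We work on the event that $\max|e|\le n^{-b}$ and $\sum\varepsilon(x)^2\le4n$, whose probability tends to one. On it,
$$1/(2L)\le|\hat\theta(\alpha_j)|\le s_Y\le L+2.$$
Hence $\ell(\pm\alpha_j)\le C_1$ and $D(\gamma)\le C_1|\gamma|$.

Let $\gamma$ be a step in a minimal representation of total length at most $n^a$. Minimality gives $\ell(\gamma)=D(\gamma)\le C_1|\gamma|$. Also $|\hat\theta(\gamma)|\ge s_Yn^{-2a}\ge2n^{-b}$, so
$$0<|\hat\theta(\gamma)|\le2|\theta(\gamma)|\le2L|\gamma|^{-\beta}.$$
Thus $|\gamma|$ is finite and $\ell(\gamma)\ge c|\gamma|^{\beta/2}$. As $\beta>2$, the two bounds on $\ell(\gamma)$ force $|\gamma|\le C_2$ and $\ell(\gamma)\le C_3$, for some integer $C_3$.

It follows that all the sets $\{D\le R\}$ with $R\le n^a$ are determined by the integers $\min\{\ell(\gamma),C_3+1\}$, $0<|\gamma|\le C_2$. These integers have a bounded number of possible configurations. Moreover,
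$$\{|\gamma|\le R/C_1\}\subset\{D\le R\}\subset\{|\gamma|\le C_2R\}.$$
Both rules give $\hat R+1\le n^a$, which proves the assertion about the list and the inclusions. By A3, $V(R)\le CR^d$ for $1\le R\le n^a$. The failure of the rule at $\hat R+1$ now gives the lower bounds on $R$. Finally, $|P|\le n/R^8$ under (2), and $|P|\le Cn^{2d/(4\beta+d)}$ under (3). ∎

*Proof of Theorem 1* On the event of Lemma 2, put
$$\zeta=\|\hat p-p\|_*+|\hat\sigma^2-1|.$$
Sum the inequality of Lemma 1 against the nonnegative weights $w(x)w(y)$, and use (5). This gives
$$|\hat M(w)-M(w)|\le C\zeta M(w)\qquad\text{for all }w\in\mathcal P. \tag{7}$$
Since the list in Lemma 2 has bounded length, it suffices to bound $E\zeta$ when the estimates are computed from one fixed pair $(R,P)$ in it.

We use Whittle's inequalities [18]. Under A1, a linear form in the errors has $L^{\kappa/2}$ norm at most $C$ times the Euclidean norm of its coefficients. A centred quadratic form has $L^{\kappa/2}$ norm at most $C$ times the Frobenius norm of its matrix. Applied to $\hat\sigma^2=n(n-|P|)^{-1}\sum_{\gamma\notin P}|\theta+e|^2$, they give
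$$E|\hat\sigma^2-1|\le C(n^{-1/2}+R^{-2\beta}).$$
Now write
$$\hat p-p=2\operatorname{Re}(\bar\theta e)\mathbf 1_P+(|e|^2-n^{-1})\mathbf 1_P-n^{-1}(\hat\sigma^2-1)\mathbf 1_P-p\mathbf 1_{P^c}. \tag{8}$$
The last term has seminorm at most $CR^{4-2\beta}$. Since $|P|\le n$, the expected seminorm of the third is at most
$$C(n^{-1/2}+R^{-2\beta})R^4|P|/n\le C(R^4|P|^{1/2}/n+R^{4-2\beta}).$$

Sum either of the first two terms over $S_K$, with fixed multipliers of modulus at most one. By orthogonality of characters, the resulting $L^{\kappa/2}$ norms are at most
$$Cn^{-1/2}K^{-\beta}\qquad\text{and}\qquad C|P|^{1/2}/n, \tag{9}$$
respectively. For any random variables $T_l$,
$$E\sup_l\frac{|T_l|}{(1+|l|)^2}\le\Big\{\sum_l(1+|l|)^{-\kappa}E|T_l|^{\kappa/2}\Big\}^{2/\kappa},$$
and $\sum_l(1+|l|)^{-\kappa}$ is finite because $\kappa>J$. Therefore
$$E\zeta\le C\Big\{n^{-1/2}\sum_{K\le CR}K^{4-\beta}+\frac{R^4|P|^{1/2}}{n}+R^{4-2\beta}\Big\}. \tag{10}$$

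In (a), all three terms are $O(n^{-1/2})$ by Lemma 2.

In (b), the last two terms are $O(R^{4-2\beta})=O(\rho_n)$. The first is $O(n^{-1/2})$ if $\beta>4$. If $\beta\le4$, the bound $R\le n^{1/(2\beta)}$ makes it $O(n^{-(\beta-2)/\beta}\log n)=o(\rho_n)$.

In (c), Lemma 2 holds with $n/\log n$ in the two inequalities for rule (2). The last three terms of (8) then have seminorm $o_p(n^{-1/2})$. By (9), so does $2\operatorname{Re}(\bar\theta e)\mathbf 1_{P^c}$. Finally, $\hat\sigma^2-n^{-1}\sum\varepsilon(x)^2$ is the sum of a constant $O(R^{-2\beta})$, a linear form with coefficient norm $O(n^{-1/2}R^{-\beta})$, and a centred quadratic form with Frobenius norm $O(|P|^{1/2}/n)$. It is therefore $o_p(n^{-1/2})$. Lemma 1 and (5) give the expansion. ∎

The following cases illustrate the assumptions.

*Case 1* Let $G=\mathbb Z_n$, and let $m$ be sampled from a periodic function of Sobolev smoothness $\beta$ with nonzero first harmonic. Then A2 and A3 hold for large $n$ with $J=d=1$, since the Cauchy–Schwarz inequality shows that aliasing increases the Sobolev sum by at most a constant factor. Four moments and $\beta\ge17/4$ give the root n rate. Any other nonconstant function of this smoothness is covered with $d=1$, given enough moments. One takes for the $\alpha_j$ finitely many of its frequencies having the same greatest common divisor as its whole spectrum.

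*Case 2* Let $G=\mathbb Z_N^d$ and $J=d$, and let the $\alpha_j$ be the unit frequencies. Then $\mathcal P$ contains the discretized symmetric nonnegative kernels of every shape, with every bandwidth matrix. The threshold is $4+d/4$.

*Case 3* Let $G=\mathbb Z_n$ and $m(i)=m_{i\bmod s}(i/n)$, where the fixed period $s$ divides $n$ and $m_0,\dots,m_{s-1}$ are periodic of smoothness $\beta$. This is a trend with a moving seasonal pattern. If the frequencies $\alpha_1=1$ and $\alpha_2=n/s$ are present, A2 and A3 hold with $J=2$ and $d=1$. The threshold remains 17/4, and $s$ need not be known. If $s$ grows with $n$, A3 still holds with $d=2$, so A2 with $\beta\ge9/2$ suffices.

## 3. THE PROPOSED DATA-DRIVEN KERNEL SELECTOR

By (1), $M$ is strictly convex and has a unique minimizer $w_0$ in $\mathcal P$. This is the exact finite-sample optimum. Let $\hat w$ be any *stationary point* of the quadratic function $\hat M$ on $\mathcal P$, meaning that no directional derivative towards another point of $\mathcal P$ is negative. A local minimizer will do. We need one more assumption.

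- *A4* Either Case 2 holds, or $|\theta(\alpha_i+\alpha_j)|\ge\sigma/L$ for all $i<j$.

This is no restriction if $J=1$. In Case 3 it asks that the leading seasonal harmonic does move, with a nonzero coefficient at frequency $n/s+1$.

**THEOREM 2** *Assume A1–A4. Use rule (3), or use rule (2) with $\beta\ge4+d/4$. Then, simultaneously for all stationary points,*
$$\|\hat w-w_0\|_1=O_p(\rho_n),\qquad \frac{M(\hat w)}{M(w_0)}=1+O_p(\rho_n^2),$$
*and the fitted curves satisfy*
$$n^{-1}\sum_x\{\hat m_{\hat w}(x)-\hat m_{w_0}(x)\}^2=O_p(\rho_n^2\log n)\,M(w_0).$$

*Proof* We have shown that $\zeta=O_p(\rho_n)$, so we may assume that $\zeta$ is smaller than any required constant. Steps 1 and 2 concern a stationary point $w$ of $\hat M$. They apply also to $w_0$, with $M$ in place of $\hat M$ and $\zeta=0$.

*Step 1: the form of a stationary point.* Put $\mu=\mu(w)$, $\lambda=\hat M(w)$ and
$$g(x)=\sum_\gamma p(\gamma)\psi_w(\gamma)\{1-\operatorname{Re}\gamma(x)\},$$
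and define $\hat g$ in the same way from $\hat p$. Half the gradient of $\hat M$ is the even function $\hat g+\hat\sigma^2w$, whose $w$-average is $\lambda$. By stationarity this function is at least $\lambda$ everywhere, with equality on the support of $w$. Hence
$$\hat\sigma^2w=(\lambda-\hat g)_+. \tag{11}$$
The inequality $1-\operatorname{Re}\gamma(x)\le|\gamma|^2\tau(x)^2/2$, A2 and Lemma 1 give
$$0\le g\le C\mu\tau^2,\qquad|\hat g-g|\le C\zeta\mu\tau^2. \tag{12}$$
If $\mu$ were zero, (11) would make $w$ uniform on $G$, and then $\mu>0$ because $\alpha_1\ne0$. So we may define $h$ by $h^2=\lambda/\mu$. By (5) and (7), $\mu^2\le C\lambda$, that is, $\mu\le Ch^2$.

Let $U(s)=\{x:\tau(x)\le s\}$. The function $\tau$ is even and subadditive, and
$$|U(2s)|\le C|U(s)|.$$
Indeed, a ball of radius $2s$ in $\mathbb R^J$ is covered by $C$ sets of diameter $s$. If $t(x)$ and $t(y)$ lie in the same set, then $x-y\in U(s)$.

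By (11) and (12), $w\ge c\lambda$ on $U(c_0h)$ for a small constant $c_0$. By Markov's inequality, at least half the mass of $w$ lies in $U(\sqrt{2\mu})\subset U(Ch)$. On $U(\sqrt{2\mu})$ we have $\hat g\ge-C\mu^2\ge-C\lambda$, and so $w\le C\lambda$. Consequently
$$\lambda|U(h)|\asymp1, \tag{13}$$
and $w$ dominates a fixed multiple of the uniform distribution on $U(c_0h)$.

*Step 2: localization.* We show that $g\ge c\mu\tau^2$.

In Case 2, $|U(s)|\asymp1+n\min(s,1)^d$. Since $\lambda=\mu h^2\le Ch^4$, (13) gives $h\ge cn^{-1/(4+d)}$. Thus $h$ is much larger than the mesh $2\pi/N$. The domination in Step 1 yields
$$\psi_w(\alpha_j)\ge c\min(h,1)^2\ge c\mu$$
for every $j$. Keeping only the terms $\gamma=\alpha_j$ in $g$ proves the claim. It also follows that $\mu\asymp\min(h,1)^2$. Then (13) rules out $h\ge1$, and we record for later use that in Case 2
$$h\asymp n^{-1/(4+d)},\qquad\mu\asymp h^2,\qquad\lambda\asymp h^4. \tag{14}$$

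Under the second alternative of A4, choose $i$ with $\psi_w(\alpha_i)\ge c\mu$, as (5) permits. The function $\{2\psi_w(\gamma)\}^{1/2}$ is the $L^2(w)$ norm of $1-\gamma(\cdot)$, so it is even and subadditive in $\gamma$. For each $j\ne i$, some $\gamma_j\in\{\alpha_j,\alpha_i+\alpha_j\}$ therefore has $\psi_w(\gamma_j)\ge\psi_w(\alpha_i)/4$. Thus
$$g(x)\ge c\mu\{|1-\alpha_i(x)|^2+|1-\gamma_j(x)|^2\}\ge c\mu|1-\alpha_j(x)|^2.$$
The last bound holds for $j=i$ as well. Averaging over $j$ proves the claim.

By (12) we now have $\hat g\ge c\mu\tau^2$, and (11) gives
$$c\lambda\mathbf 1_{U(c_0h)}\le w\le C\lambda\mathbf 1_{U(C_0h)}. \tag{15}$$

*Step 3: comparison of scales.* Label $\hat w$ and $w_0$ as $w$ and $w'$, in such a way that $h'\le h$. By (13), $\lambda'\ge c\lambda$.

Suppose that $C_0h'\le c_0h/2$. For $y$ in the support of $w'$ and $x\in U(c_0h/2)$, both $x$ and $x+y$ lie in $U(c_0h)$, and
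$$\tau(y)^2\le2\tau(x)^2+2\tau(x+y)^2.$$
Averaging over $x$ and using (13) and (15) gives $\tau(y)^2\le C\mu$. Hence $\mu'\le C\mu$ and $h'^2=\lambda'/\mu'\ge ch^2$.

If the supposition fails, $h'\ge ch$ holds directly. In either case $h\asymp h'$, and so $\lambda\asymp\lambda'\asymp M(w_0)$ and $\mu\asymp\mu'$.

*Step 4: conclusion.* For $v\in\mathcal P$ put $u=v-w_0$ and $\psi_u=\psi_v-\psi_{w_0}$. Optimality of $w_0$ gives
$$M(v)-M(w_0)\ge\sum_\gamma p\psi_u^2+\|u\|_2^2\ge cM(w_0)\|u\|_1^2. \tag{16}$$
For the second inequality, note that the negative part of $u$ has mass $\|u\|_1/2$. It is carried by the support of $w_0$, which has at most $C/M(w_0)$ points.

Now take $v=\hat w$. Then $u$ is supported in $U(Ch)$. On this set $|\nabla M(\hat w)-\nabla\hat M(\hat w)|\le C\zeta M(w_0)$, by (12), (15) and Step 3. Convexity of $M$ and stationarity of $\hat w$ give
$$M(\hat w)-M(w_0)\le\langle\nabla M(\hat w),u\rangle\le\langle\nabla M(\hat w)-\nabla\hat M(\hat w),u\rangle\le C\zeta M(w_0)\|u\|_1.$$
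Together with (16), this yields $\|u\|_1\le C\zeta$ and $M(\hat w)-M(w_0)\le C\zeta^2M(w_0)$.

By Parseval's identity, the averaged squared distance between the fitted curves is at most $2\sum p\psi_u^2+2n\max|e|^2\,\|u\|_2^2$. The last assertion follows from (6) and (16). ∎

## 4. THE EXTENSION TO KERNELS WITH SIGN CHANGES

Let $G=\mathbb Z_n$, with frequencies $k\in(-n/2,n/2]$. Let $\mathcal S_q$ be the set of kernels for which the sequence $w(1),\dots,w(\lfloor n/2\rfloor)$, with zeros deleted, changes sign at most $q$ times. Put $r=2q+2$.

A local polynomial smoother of degree at most $2q+1$, with any symmetric nonnegative weight function, belongs to $\mathcal S_q$. Its kernel is the weight function times an even polynomial of degree at most $2q$. In this section $\hat M$ is defined by (4) with the nonrandom pilot set $\{|k|\le R\}$. Write
$$\rho_{n,r}=n^{-1/2}+n^{-4(\beta-r)/(4\beta+1)}.$$

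**THEOREM 3** *Fix $q$ and $\beta>r+1/4$. Assume A1 with $\kappa=4$, and suppose that*
$$\sum_k|k|^{2\beta}p(k)\le L^2\sigma^2,\qquad \min_{1\le k\le q+1}|\theta(k)|\ge\sigma/L. \tag{17}$$
*If $R=\lfloor n^{2/(4\beta+1)}\rfloor$, then*
$$\sup_{w\in\mathcal S_q}|\hat M(w)/M(w)-1|=O_p(\rho_{n,r}).$$
*The single choice $R=\lfloor n^{1/(4r+1)}\rfloor$ gives $O_p(n^{-1/2})$ for every $\beta\ge2r+1/4$.*

*Proof* We factor out the sign changes, a device familiar from approximation by kernels of finite oscillation (Hoff [9]). Put $t=2\pi x/n$ and $z=1-\cos t\in[0,2]$. Let $\nu$ be the signed measure on $[0,2]$ that puts mass $z(x)w(x)$ at $z(x)$ for each $x$. Then
$$\psi_w(k)=\int Q_k\,d\nu,\qquad Q_k(z)=\frac{1-\cos kt}{1-\cos t},$$
where $Q_k$ is a polynomial of degree $k-1$ for $k\ge1$.

Let $A=\max_{1\le k\le q+1}|\psi_w(k)|$. By (17), $A^2\le CM(w)$. Since $Q_1,\dots,Q_{q+1}$ span the polynomials of degree at most $q$, we have $|\int z^jd\nu|\le CA$ for $0\le j\le q$.

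There are distinct $z_1,\dots,z_s\in[0,2]$, with $s\le q$, such that $\Pi\nu$ has constant sign, where $\Pi(z)=\prod_i(z-z_i)$. For a polynomial $f$, Newton's interpolation formula gives
$$f(z)=I(z)+\Pi(z)f[z_1,\dots,z_s,z].$$
Here $I$ has degree less than $s$. Its coefficients and the divided difference are bounded by $C\max_{j\le q}\|f^{(j)}\|_\infty$, the norm being taken over $[0,2]$. The total variation of $\Pi\nu$ equals $|\int\Pi\,d\nu|\le CA$. Hence
$$\Big|\int f\,d\nu\Big|\le CA\max_{j\le q}\|f^{(j)}\|_\infty.$$

Now $|Q_k|\le k^2$, and
$$|Q_{k+1}-Q_k|=\left|\frac{\sin\{(2k+1)t/2\}}{\sin(t/2)}\right|\le2k+1.$$
Markov's polynomial inequality $\|f'\|_\infty\le(\deg f)^2\|f\|_\infty$ on $[0,2]$ therefore gives
$$|\psi_w(k)|\le CAk^r,\qquad|\psi_w(k+1)-\psi_w(k)|\le CAk^{r-1}.$$

Put $T_K(j)=\sum_{K/2<|k|\le j}\{\hat p(k)-p(k)\}$. Summation by parts on each dyadic block shows that
$$\sup_{w\in\mathcal S_q}\left|\frac{\hat M(w)}{M(w)}-1\right|\le|\hat\sigma^2-1|+C\sum_KK^{2r}\Big\{|T_K(K)|+K^{-1}\sum_{j\le K}|T_K(j)|\Big\}.$$
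Apply (8) and (9) to each $T_K(j)$. As in (10), the expectation of the right side is at most
$$C\Big\{n^{-1/2}\sum_{K\le2R}K^{2r-\beta}+R^{2r+1/2}/n+R^{2r-2\beta}\Big\}.$$
For both choices of $R$, the last two terms have the asserted order. The first is $O(n^{-1/2})$ if $\beta>2r$. If $\beta\le2r$, only the first choice of $R$ is concerned, and the term is $O(n^{-1/2}R^{2r-\beta}\log n)=o(R^{2r-2\beta})$. ∎

## 5. OPTIMALITY RESULTS

The preceding rates cannot be improved, even when the dominant frequencies and the error distribution are known.

**THEOREM 4** *Let the errors be standard normal and let $L$ be sufficiently large. There is $c>0$ such that the following holds for all large $n$.*

*(a) Consider Case 2 with $\beta>2+d/4$. For every estimator $\tilde M$ of $M$ and every selector $\tilde w\in\mathcal P$, each of the events*
$$\sup_{\mathcal P}|\tilde M/M-1|\ge c\rho_n,\qquad\|\tilde w-w_0\|_1\ge c\rho_n,\qquad\frac{M(\tilde w)}{M(w_0)}\ge1+c\rho_n^2$$
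*has probability at least $c$ for some $m$ satisfying A2.*

*(b) Let $G=\mathbb Z_n$ and $\beta>r+1/4$. For every estimator $\tilde M$, the event $\sup_{\mathcal S_q}|\tilde M/M-1|\ge c\rho_{n,r}$ has probability at least $c$ for some $m$ satisfying (17).*

The function classes grow as $\beta$ decreases. The smoothness thresholds for the root n rate are therefore exactly $4+d/4$ in (a) and $2r+1/4=4q+17/4$ in (b).

*Proof* (a) The hypotheses are the usual ones for quadratic functionals [2, 6]. Under the null hypothesis $P_0$, let $\theta(\pm\alpha_j)=1$ for all $j$, and let the other coefficients vanish. We use one of two alternatives $P_1$.

In the first, $\theta(\pm\alpha_1)$ is changed to $1+n^{-1/2}$. Then $E_0(dP_1/dP_0)^2=\exp(2)$.

In the second, let $K=\lceil n^{2/(4\beta+d)}\rceil$ and $b^2=K^{-2\beta-d}$. Each pair $\pm\gamma$ with $K<|\gamma|\le2K$ receives the coefficient $b$ or $-b$, independently and with equal probabilities. For this mixture, $E_0(dP_1/dP_0)^2$ is a product of at most $CK^d$ factors $\cosh(2nb^2)$. It is thus at most $\exp(Cn^2b^4K^d)\le C$.

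All these functions satisfy A2. In both cases $P_1(F)\le CP_0(F)^{1/2}$ for every event $F$, so every test has an error probability of at least $c$. The functions within an alternative share one spectrum $p'\ge p$, and hence one risk $M'$ and one optimal kernel $w_0'$. Choose the alternative with the larger value of
$$\delta=\sum_\gamma|\gamma|^4\{p'(\gamma)-p(\gamma)\}.$$
Then $\delta\asymp\rho_n$. It remains to show that the targets are separated.

Put $h=n^{-1/(4+d)}$. Since $\beta>2+d/4$, every frequency involved has $|\gamma|h=o(1)$. For $s\asymp h$, symmetry of the lattice shows that the average of $1-\operatorname{Re}\gamma$ over $U(s)$ is of order $|\gamma|^2s^2$. By (13)–(15), both $\psi_{w_0}(\gamma)$ and $\psi_{w_0'}(\gamma)$ are then of order $|\gamma|^2h^2$. Hence
$$M'(w_0)-M(w_0)\asymp\delta h^4\asymp\delta M(w_0),$$
which proves the first assertion.

Let $u=w_0-w_0'$. Both kernels are positive on $U(c_1h)$ for some $c_1>0$. On that set, (11) gives $u=\text{constant}+f_1+f_2$, where
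$$f_1=\sum_\gamma(p'-p)\psi_{w_0'}(1-\operatorname{Re}\gamma),\qquad f_2=\sum_\gamma p(\psi_{w_0'}-\psi_{w_0})(1-\operatorname{Re}\gamma).$$
As $u$ is supported in $U(Ch)$, we have $|f_2|\le Ch^4\|u\|_1$ on $U(c_1h)$. The average of $f_1$ over $U(c_1h)$ is at least $c\delta h^4$, while $0\le f_1\le C\delta h^2\tau^2$. For a sufficiently small fixed $c_2$, the averages of $f_1$ over $U(c_1h)$ and $U(c_2h)$ thus differ by at least $c\delta h^4$. By (13) and (14), the two averages of $u$ are at most $Ch^4\|u\|_1$ in absolute value. Therefore $\|u\|_1\ge c\delta$. This proves the second assertion, and the third follows from (16).

(b) Put $h=n^{-1/(2r+1)}$ and use $t$ and $z$ from Section 4. Let $w$ be the uniform weights on $\{|t|\le h\}$ multiplied by $H_n(z/h^2)$. Here $H_n$ is the polynomial of degree at most $q$ determined by $\sum w=1$ and $\sum wz^j=0$ for $1\le j\le q$. Then $w\in\mathcal S_q$.

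Under the uniform weights, $z/h^2$ converges in law to $X=W^2/2$, with $W$ uniform on $[-1,1]$. The limiting moment matrix is nonsingular, so $H_n$ converges to a nonzero polynomial $H$. We have $EX^{q+1}H(X)\ne0$, since otherwise $EXH(X)^2=0$. Consequently
$$\|w\|_1\le C,\qquad\|w\|_2^2\le C/(nh),\qquad\Big|\sum wz^{q+1}\Big|\asymp h^r.$$

For $k\ge q+1$, the coefficient of $z^{q+1}$ in the polynomial $1-\cos kt$ is of exact order $k^r$. By Markov's polynomial inequality, the Taylor remainder after this term is $O(k^{r+2}z^{q+2})$. Thus $\psi_w(k)=0$ for $0\le k\le q$, and
$$|\psi_w(k)|\asymp(hk)^r\qquad\text{for }q+1\le k=o(1/h).$$

Take the null hypothesis $\theta(\pm1)=\dots=\theta(\pm(q+1))=1$, with the other coefficients zero. Then $M(w)\asymp h^{2r}$. Use the two alternatives of (a) with $d=1$, the first now perturbing $\theta(\pm(q+1))$. Since $\beta>r+1/4$, we have $Kh\to0$. For the better of the two alternatives,
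$$M'(w)/M(w)-1\asymp\sum_k|k|^{2r}\{p'(k)-p(k)\}\asymp\rho_{n,r}.$$
The testing bound completes the proof. ∎

In one dimension the asymptotically best nonnegative shape is that of Epanechnikov [4]. At the accuracy of root n theory, however, fixing this shape costs more than estimating all the weights.

**COROLLARY** *Let $G=\mathbb Z_n$, and assume A1–A3 with $J=d=1$, $\alpha_1=1$ and $\beta\ge17/4$. Let $\mathcal E$ be the set of Epanechnikov kernels $(a-bt^2)_+$ in $\mathcal P$, where $b\ge0$. Then*
$$\inf_{v\in\mathcal E}M(v)\ge(1+cn^{-4/5})M(w_0).$$
*Hence, under rule (2), $M(\hat w)<\inf_{v\in\mathcal E}M(v)$ with probability tending to one.*

*Proof* Put $h=n^{-1/5}$. By (11), (14) and (15), $w_0=\lambda-g\ge ch^4$ on some $U(c_1h)$. If $v\in\mathcal E$ vanishes somewhere in $U(c_1h/2)$, it vanishes outside that set, and $\|v-w_0\|_1\ge c$.

Otherwise $v$ is quadratic on $U(c_1h/2)$. Take a multiple $s\asymp h$ of the mesh with $3s\le c_1h/2$. For $|t|\le s$, the central fourth difference of $w_0-v$ with step $s$ equals
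$$\sum_kp(k)\psi_{w_0}(k)\{2\sin(ks/2)\}^4\cos kt.$$
The terms with $|k|\le h^{-1/2}$ are nonnegative, and the term $k=1$ is at least $ch^6$. The remaining terms contribute at most $Ch^6\sum_{|k|>h^{-1/2}}k^6p(k)=o(h^6)$ in absolute value. There are of the order of $nh$ grid points with $|t|\le s$. Summing over them gives $\|v-w_0\|_1\ge cnh^7=ch^2$.

Now (16) proves the first assertion, and Theorem 2 gives the second. ∎

## 6. CONCLUDING REMARKS

For the periodic smoothers studied here, root n accuracy is not limited by the number of tuning parameters. A single pilot serves every nonnegative kernel, and it can be found without knowing the smoothness, the effective dimension or the seasonal periods. What matters is oscillation. In one dimension, each further sign change on either side of the kernel costs exactly four derivatives.

Several restrictions remain. Boundaries, periods that do not divide $n$, and dependent errors are not treated. A trend plus an exactly constant seasonal pattern is covered by Theorem 1, but in general it violates A4. For that model we obtain only the relative excess MASE $O_p(n^{-1/2})$. The results are asymptotic, and finite-sample performance has not been examined.

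Finally, Loader's observation [15] applies here as it does to the classical root n selectors. At the smoothness required, estimators of higher order converge faster than the kernels being tuned. The theorems describe how accurately the best smoother of a given class can be identified, and do not compare the classes themselves.
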